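\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite,hyperref}
\allowdisplaybreaks
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\Sy}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Global convergence of the difference-of-convex algorithm is equivalent to Gaussian optimality for families of log-determinant problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

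\begin{abstract}
Many log-determinant programs in network information theory arise by restricting an entropy optimization problem to Gaussian distributions.
We show that the exactness of this restriction and the global convergence of the difference-of-convex algorithm (DCA) are the same property of a family of problems.
A family is specified by its weights, its layers and a degradation order, while the dimension, channel matrices, linear prices and covariance bounds are arbitrary.
Under a positivity assumption on the weights in each layer, Gaussians are optimal throughout the family if and only if DCA reaches the optimal value from every starting point throughout the family.
Both properties are equivalent to uniqueness of the maximizer for strictly positive, strictly ordered data, and to a matrix inequality between stationary points.
When they hold, the error of DCA after $t$ iterations is $O(1/t)$.
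As an application, we determine the capacity region of the vector Gaussian broadcast channel with common and private messages and any number of receivers, provided that two receivers are degraded with respect to all the remaining ones.
\end{abstract}

\section{Introduction}

This paper concerns nonconvex matrix programs of the form
\begin{equation}\label{eq:prob}
\begin{array}{ll}
\text{maximize} & F_M(K)=\sum_{a\in\cA}c_a\log\det(I+G_aK_a)-\sum_{i,k}\ip{M_{ik}}{K_{ik}}\\[3pt]
\text{subject to} & 0\preceq K_{i1}\preceq\cdots\preceq K_{im},\qquad K_{ik}\preceq C_{ik}.
\end{array}
\end{equation}
The variable $K_{ik}$ is the covariance of the lowest $k$ signal layers of transmitter $i$.
The matrix $K_a$ is block diagonal, with one such covariance per transmitter, and the weights $c_a$ may have either sign.
Write $-F_M=g-h$, where $h=\sum_{c_a<0}c_a\log\det(I+G_aK_a)$.
Both $g$ and $h$ are convex, and on the feasible set $\cC$ the \emph{difference-of-convex algorithm} (DCA) iterates
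\begin{equation}\label{eq:dca}
K^{(t+1)}\in\argmin_{K\in\cC}\big(g(K)-\ip{\nabla h(K^{(t)})}{K}\big).
\end{equation}

Problem \eqref{eq:prob} is the Gaussian restriction of a problem in which a signed sum of mutual informations is maximized over all inputs and auxiliary random variables.
To compute a capacity in this way, one must show that the restriction loses nothing, and one must solve \eqref{eq:prob} globally.
The first task has been carried out case by case \cite{WSS06,LV07,GN14,AJN22}.
For three such cases, Lau, Nair and Yao \cite{LNY22} used information-theoretic arguments to show that the log-determinant program has a unique local maximizer, and Yao and Jiang \cite{YJ23} proposed to find it by DCA.

We prove that the two tasks succeed or fail together.
Fix the weights, the layers and the degradation order among the terms, and let all other data vary.
Under a positivity assumption on each layer (Assumption~\ref{as}), Theorem~\ref{thm:main} states that
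\[
\text{Gaussians are always optimal}\iff\text{DCA always reaches the optimal value}.
\]
Read from left to right, this gives a convergence guarantee for every such Gaussian extremal inequality, however it was proved.
Read from right to left, it reverses the reasoning of \cite{LNY22}: a statement about stationary points of finite-dimensional programs implies an entropy inequality for all distributions, in every block length.
In particular, one matrix inequality is a necessary and sufficient test for Gaussian optimality in the family.

We use this test to prove a capacity theorem.
Theorem~\ref{thm:cap} gives the capacity region of the $m$-receiver vector Gaussian broadcast channel with common and private messages when two receivers are degraded with respect to the other $m-2$.
No order is required within either group.
This contains the private-message theorem of Weingarten, Steinberg and Shamai \cite{WSS06} and the two-receiver theorem of Geng and Nair \cite{GN14}.

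Section~\ref{sec:bg} collects notation and earlier work.
Section~\ref{sec:main} states and proves the equivalence, Section~\ref{sec:app} applies it, and Section~\ref{sec:end} describes what remains open.

\section{Background and related work}\label{sec:bg}

We write $[m]=\{1,\ldots,m\}$, and $\Sy^n$, $\Sy^n_+$ for the symmetric and the positive semidefinite matrices.
The trace inner product has norm $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $A^\dagger$ is the pseudoinverse.
An inequality \emph{on a subspace} compares quadratic forms there.
A matrix given on a subspace is extended by zero, and $A\oplus\delta I$ denotes its extension by $\delta I$ on the orthogonal complement.
The matrix $\Cov(x\mid U)$ is the covariance of $x-\E[x\mid U]$.
The letter $z$ denotes independent standard Gaussian noise, and $\mathsf h$ denotes differential entropy.

\subsection{DCA for log-determinant problems}

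In general DCA finds only stationary points \cite{LP18}.
For Brascamp--Lieb constants, global results follow from geodesic convexity \cite{SVY18,WS23}.
For two-receiver broadcast channels, Jiao et al.\ \cite{JGC25} give Blahut--Arimoto algorithms and appeal to \cite{LNY22} for global optimality.
Yao and Jiang \cite{YJ23} prove a linear rate for DCA under an extended Polyak--\L ojasiewicz condition, and state that the three problems of \cite{LNY22} satisfy it.
We do not use the latter statement.
Section~\ref{sec:bc} shows that it fails in part of the parameter range given there.

For $K,G\succeq0$, the gradient of $\log\det(I+GK)$ with respect to $K$ is $\phi_K(G)=G(I+KG)^{-1}$.
It equals $(G^{-1}+K)^{-1}$ when $G\succ0$, and it satisfies
\begin{equation}\label{eq:var}
w^T\phi_K(G)w=\min_u\big\{(w-Ku)^TG(w-Ku)+u^TKu\big\}.
\end{equation}
Hence $\phi_K$ is concave, $\phi_{K+\Delta}=\phi_\Delta\circ\phi_K$, and $\phi_K(G+\Lambda)=\phi_K(G)+\Lambda$ if $\Lambda\succeq0$ and $\Lambda K=0$.
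Moreover, $\phi_K$ is an order isomorphism from the semidefinite cone onto the convex set $\{P\succeq0\mid K^{1/2}PK^{1/2}\prec I\}$.
Its inverse has differential $dG=(I+GK)\,dP\,(I+KG)$.
We also use that, for $P\succ0$ and $A\succeq0$,
\begin{equation}\label{eq:inv}
P\prec A^\dagger\ \text{on the range of }A\iff A^{1/2}PA^{1/2}\prec I\iff A\prec P^{-1}.
\end{equation}

\subsection{Gaussian optimality}

The main methods for proving Gaussian optimality are channel enhancement \cite{WSS06,LV07} and the doubling argument \cite{GN14,AJN22}.
Xu and Chen \cite{XC21} use a continuous form of doubling: they rotate the input together with a Gaussian and observe the second rotated component through a receiver.
Our Lemma~\ref{lem:rot} is this construction with arbitrary observation matrices.
The new step is to optimize over those matrices and to turn the dual solution into a stationary point of another log-determinant program.

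Nair \cite{Nair19} has suggested that local properties of maximizers may govern tensorization.
Gaussian stationary points can be unstable \cite{AZ12}, even when the Gaussian problem tensorizes \cite{Liu22}.
For the Z-interference channel, Liu \cite{Liu22} conjectures Gaussian optimality in a regime where power control is unnecessary.
Our theorem concerns whole families and does not decide that conjecture.

Two analytic facts are needed.
First, if uniformly bounded densities with uniformly bounded second moments converge pointwise to a density, then their entropies converge \cite[Theorem~1]{GH04}.
Thus $I(x;G^{1/2}x+z)$ is continuous in $G\succeq0$, and also along weakly convergent laws of $x$ with bounded second moments.
Second, for square-integrable $x$ and $G\succ0$, the I--MMSE formula \cite{GSV05,PV06} reads
\begin{equation}\label{eq:immse}
\nabla_G\,2I(x;G^{1/2}x+z\mid U)=\Cov(x\mid G^{1/2}x+z,U).
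\end{equation}
The right-hand side is continuous on $G\succeq0$.
Indeed, for the estimation of a bounded function of $x$ this follows from Bayes' formula and dominated convergence, and $x$ is an $L^2$ limit of such functions.
So \eqref{eq:immse} holds up to the boundary.

\section{Equivalence of global convergence and Gaussian optimality}\label{sec:main}

\subsection{The setting and the main theorem}

A \emph{type} consists of integers $p,m\ge1$, a finite partially ordered set $\cA$ of terms, real weights $c_a$, an order-preserving map $\pi\colon\cA\to\{0,\ldots,m\}^p$, and a subset $\cA_0\subseteq\cA$.
For a tuple $X=(X_{ik})_{i\in[p],k\in[m]}$ in $\Sy^n$, put $X_{i0}=0$ and
\[
X_a=\diag(X_{1,\pi_1(a)},\ldots,X_{p,\pi_p(a)}).
\]
Inequalities between tuples are entrywise, and inner products and traces are summed over entries.

A \emph{channel} of dimension $n$ is a tuple of matrices $G_a\in\Sy^{pn}_+$ such that $G_a\succeq G_b$ for $a\le b$, and $G_a$ is block diagonal for $a\in\cA_0$.
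Term $a$ describes a receiver with gain $G_a$ that knows all but the lowest $\pi_i(a)$ layers of transmitter $i$.
An \emph{instance} is a channel of any dimension together with \emph{prices} $M\succeq0$.
A channel is \emph{strict} if all $G_a\succ0$ and $G_a\succ G_b$ for $a<b$.
An instance is strict if, in addition, $M\succ0$.
For \emph{caps} $C\succ0$, let
\[
\cD=\{K\mid\Delta_{ik}:=K_{ik}-K_{i,k-1}\succeq0\text{ for all }i,k\},\qquad \cC=\{K\in\cD\mid K\preceq C\}.
\]
We write $F_M(K;G)$ when the channel needs to be shown.

Let $\cA_{ik}=\{a\mid\pi_i(a)=k\}$ and $P_a=\phi_{K_a}(G_a)$, and let $[\,\cdot\,]_{ii}$ denote a diagonal block.
A point $K\in\cD$ is \emph{stationary} for $(G,M)$ if there are multipliers $\Lambda\succeq0$ such that
\begin{equation}\label{eq:kkt}
M_{ik}=\sum_{a\in\cA_{ik}}c_a[P_a]_{ii}+\Lambda_{ik}-\Lambda_{i,k+1},\qquad \Lambda_{ik}\Delta_{ik}=0,
\end{equation}
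where $\Lambda_{i,m+1}=0$.
Summation by parts then gives, for every tuple $X$,
\begin{equation}\label{eq:parts}
\sum_ac_a\ip{P_a}{X_a}-\ip MX=-\sum_{i,k}\ip{\Lambda_{ik}}{X_{ik}-X_{i,k-1}}.
\end{equation}
The constraints of \eqref{eq:prob} are strictly feasible.
So $\nabla F_M(K)$ is normal to $\cC$ at $K$ exactly when $K$ is stationary for $(G,M+\Theta)$, for some \emph{cap multipliers} $\Theta\succeq0$ with $\ip\Theta{C-K}=0$.

An \emph{input} $\omega$ consists of $p$ independent tuples $(x_i,U_{i1},\ldots,U_{im})$, where $x_i\in\mathbb R^n$ is square integrable and $U_{i,k+1}$ is a function of $U_{ik}$.
Put $U_{i0}=(x_i,U_{i1})$, $U_a=(U_{i,\pi_i(a)})_{i\in[p]}$ and $x=(x_1,\ldots,x_p)$.
Define
\[
\Gamma_{ik}=\Cov(x_i\mid U_{ik}),\qquad
\Psi_M(\omega)=2\sum_ac_aI(x;G_a^{1/2}x+z\mid U_a)-\ip M\Gamma .
\]
The \emph{entropy program} maximizes $\Psi_M$ subject to $\Gamma\preceq C$.
Time sharing is allowed, meaning that $\Psi_M$ and $\Gamma$ may be averaged over finitely many inputs.
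Each $K\in\cD$ defines a \emph{Gaussian input} $x_i^*=\sum_kw_{ik}$, $U^*_{ik}=(w_{il})_{l>k}$, with independent $w_{ik}\sim N(0,\Delta_{ik})$.
It has $\Gamma=K$ and $\Psi_M=F_M(K)$.

\begin{assumption}\label{as}
For all $i\in[p]$ and $k\in[m]$, some downward closed subset of $\cA_{ik}$ has positive total weight.
\end{assumption}

If this fails for $(i,k)$, then $F_M$ is nonincreasing in $K_{ik}$ for every instance, so that layer can be left empty.

\begin{theorem}\label{thm:main}
For a type satisfying Assumption~\ref{as}, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] For every instance and all caps, the entropy program and \eqref{eq:prob} have the same optimal value.
\item[\textup{(b)}] For every strict instance, $F_M$ has exactly one maximizer on $\cD$.
\item[\textup{(c)}] For every instance, every stationary point maximizes $F_M$ on $\cD$.
\item[\textup{(d)}] For every instance, all caps and every sequence in $\cC$ satisfying \eqref{eq:dca}, the values $F_M(K^{(t)})$ converge to the optimal value $F^\star$ of \eqref{eq:prob}.
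\item[\textup{(e)}] If $K$ and $K'$ are stationary for instances $(G,M)$ and $(G,M')$, then $\ip{M-M'}{K'-K}\ge0$.
\end{enumerate}
When these statements hold, every instance satisfies
\begin{equation}\label{eq:extremal}
\Psi_M(\omega)\le F_M(K)\qquad\text{for every input $\omega$ and every stationary point $K$.}
\end{equation}
Moreover, $F^\star-F_M(K^{(t)})\le\kappa/t$ in \textup{(d)}.
Here $\kappa$ is bounded by a polynomial, depending only on the type, in $n$ and the largest norm of the matrices $G_a$, $M_{ik}$, $C_{ik}$.
\end{theorem}

\subsection{Global convergence of DCA}

Assumption~\ref{as} provides numbers $q_{ai}\in(0,1)$ with
\begin{equation}\label{eq:q}
q_{ai}>q_{bi}\ \text{ for }a<b,\qquad \sum_{a\in\cA_{ik}}c_aq_{ai}>0\ \text{ for }k\in[m].
\end{equation}
To construct them, take a small $\epsilon>0$ and let $k=\pi_i(a)$.
Put $q_{ai}=\epsilon^{2k}$ if $k\ge1$ and $a$ lies in the subset given by the assumption, and $q_{ai}=\epsilon^{2k+1}$ otherwise.
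Then perturb slightly to break ties.
We write $E_a=\diag(q_{a1}I,\ldots,q_{ap}I)$.

\begin{lemma}\label{lem:mix}
Let $B\ge1$.
There are a strict channel $G^1$ with $\|G^1_a\|_2\le1$, and a number $\gamma>0$ equal to a constant of the type divided by $B$, such that $\nabla F_0(K;G^1)\succeq\gamma I$ for all $K\in\cD$ with $K\preceq BI$.
For such $K$, any channel $G$ and $\theta\in[0,1]$, the equations
\[
\phi_{K_a}(G^\theta_a)=(1-\theta)\phi_{K_a}(G_a)+\theta\phi_{K_a}(G^1_a)
\]
define a channel $G^\theta$, which is strict if $\theta>0$.
It satisfies $\|G_a^\theta-G_a\|_2\le\theta\varrho(1+\varrho B)^2$, where $\varrho=\max\{1,\|G_a\|_2\}$.
If \eqref{eq:kkt} holds for $(G,M,\Lambda)$, then it holds for $G^\theta$ with prices $(1-\theta)M+\theta\nabla F_0(K;G^1)$ and multipliers $(1-\theta)\Lambda$.
\end{lemma}

\begin{proof}
Take $G_a^1=\delta E_a$.
Since $\|\phi_{K_a}(\delta E_a)-\delta E_a\|_2\le\delta^2B$, the gradient bound follows from \eqref{eq:q} when $\delta B$ is a small constant.
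For $a<b$, concavity of $\phi_{K_b-K_a}$ gives
\[
\phi_{K_b}(G_a^\theta)\succeq(1-\theta)\phi_{K_b}(G_a)+\theta\phi_{K_b}(G_a^1)\succeq\phi_{K_b}(G_b^\theta),
\]
and the second inequality is strict if $\theta>0$.
Block diagonality is preserved.
Monotonicity gives $G^\theta_a\preceq\varrho I$, so the norm bound follows from the differential of $\phi_{K_a}^{-1}$.
The last claim holds because \eqref{eq:kkt} is linear in $(P,M,\Lambda)$.
\end{proof}

Letting $\theta\downarrow0$, we see that it suffices to prove (c) for strict instances.
Note also that $F_M$ has compact superlevel sets in $\cD$ whenever $M\succ0$.

\begin{prop}\label{prop:cont}
If the set of maximizers of $F_M$ on $\cD$ is convex for every strict instance, then \textup{(c)} holds.
\end{prop}

\begin{proof}
We first show that $F_M-\eta\|\cdot\|^2$ has a unique maximizer on $\cD$ for every strict instance and every $\eta>0$.
The correspondence $K\mapsto\argmax_\cD F_{M+2\eta K}$ has a closed graph and nonempty convex values, all contained in the compact set $\{F_M\ge0\}$.
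By Kakutani's theorem it has a fixed point $\bar K$.
Up to a constant, $F_M-\eta\|\cdot\|^2$ equals $F_{M+2\eta\bar K}-\eta\|\cdot-\bar K\|^2$, so $\bar K$ is its only maximizer.

Now we use the continuity method.
Complementary pairs $(\Delta,\Lambda)$ correspond homeomorphically to arbitrary symmetric tuples $Z=\Delta-\Lambda$.
Let $K(Z)$ be the point with increments $\Delta$, and let $M(G,Z)$ be the prices defined by \eqref{eq:kkt}.
Starting from a stationary point $K$ of a strict instance, form a path $(G(s),Z(s))$, $s\in[0,1]$, in three stages:
\begin{itemize}
\item follow Lemma~\ref{lem:mix} from $\theta=0$ to $\theta=1$, where $\Lambda=0$;
\item scale $K$ down to $0$;
\item set $\Lambda_{ik}=\sigma(m+1-k)I$ and increase $\sigma$ from $0$ to $\sum_a|c_a|$.
\end{itemize}
Along this path the channel is strict and $M(G(s),Z(s))\succ0$.
At its end the objective is nonpositive on $\cD$, so $K=0$ is a maximizer.
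Extend $G(s)$ to $s\in\mathbb R$ by constants.
For all small $\eta>0$, we have $M(s):=M(G(s),Z(s))-2\eta K(Z(s))\succ0$ on $[0,1]$.

For $s\in\mathbb R$ and $M'\succ0$, the unique maximizer $K'$ of $F_{M'}(\cdot\,;G(s))-\eta\|\cdot\|^2$ is stationary with prices $M'+2\eta K'$.
Its multipliers are determined by \eqref{eq:kkt}.
Let $\zeta(s,M')$ be the corresponding tuple $Z$.
Uniqueness and local boundedness of the maximizer make $\zeta$ continuous.
The map $(s,M')\mapsto(s,\zeta(s,M'))$ is injective, since $M'=M(G(s),\zeta)-2\eta K(\zeta)$.
By invariance of domain its image is open.

The set of $s\in[0,1]$ for which $(s,Z(s))$ lies in this image is therefore relatively open.
It is also closed, because it is described by $\zeta(s,M(s))=Z(s)$.
It contains $1$, and hence $0$.
Thus $K$ maximizes $F_{M-2\eta K}-\eta\|\cdot\|^2$ on $\cD$, and we let $\eta\downarrow0$.
\end{proof}

\begin{prop}\label{prop:dca}
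Statements \textup{(c)}, \textup{(d)} and \textup{(e)} are equivalent, and they imply the rate in Theorem~\ref{thm:main}.
\end{prop}

\begin{proof}
(c)$\Rightarrow$(e). Add the inequalities $F_M(K)\ge F_M(K')$ and $F_{M'}(K')\ge F_{M'}(K)$.

(e)$\Rightarrow$(c). Let $K$ be stationary for a strict instance, and let $K'$ maximize $F_M-\eta\|\cdot-K\|^2$ on $\cD$.
Then $K'$ is stationary with prices $M'=M+2\eta(K'-K)$, which are positive definite for small $\eta$.
Statement (e) forces $K'=K$.
Let $\eta\downarrow0$.

(d)$\Rightarrow$(c). Given a stationary $K$ and any $K'\in\cD$, choose caps above both.
The constant sequence $K$ satisfies \eqref{eq:dca}, so $F_M(K)\ge F_M(K')$.

(c)$\Rightarrow$(d). Below, $\kappa_1,\kappa_2,\kappa_3$ denote polynomial bounds of the kind stated in the theorem.
Both $\nabla g$ and $\nabla h$ are Lipschitz on $\cD$ with constant $L=1+\sum_a|c_a|\|G_a\|_2^2$.
Let $Y$ be the projection of $K^{(t)}+\nabla F_M(K^{(t)})/L$ onto $\cC$, and put $r=\|Y-K^{(t)}\|$.
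Using $Y$ as a candidate in \eqref{eq:dca} gives
\begin{equation}\label{eq:descent}
F_M(K^{(t+1)})\ge\max\big\{F_M(K^{(t)})+\tfrac L2r^2,\ F_M(Y)-\tfrac L2r^2\big\}.
\end{equation}
By optimality of the projection, $Y$ satisfies \eqref{eq:kkt} with prices $M-D+\Theta$, where $\|D\|\le3Lr$ and $\Theta$ are cap multipliers.

Put $\theta=3Lr/\gamma$, where $\gamma$ is given by Lemma~\ref{lem:mix} with $B=1+\max\|C_{ik}\|_2$.
If $\theta\le1$, apply the lemma at $Y$.
The prices $M^\theta=(1-\theta)(M-D)+\theta\nabla F_0(Y;G^1)$ are positive semidefinite, and $Y$ is stationary for $(G^\theta,M^\theta+(1-\theta)\Theta)$.
By (c), $Y$ maximizes $F_{M^\theta}(\cdot\,;G^\theta)$ on $\cC$.
On $\cC$, this function differs from $F_M$ by at most $\theta$ times a polynomial bound.
Hence $F^\star-F_M(Y)\le\kappa_1r$.
The same estimate holds for $\theta>1$, because $F_M$ is polynomially bounded on $\cC$.

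Let $\varepsilon_t=F^\star-F_M(K^{(t)})$.
As $r$ is at most the diameter of $\cC$, \eqref{eq:descent} gives $\varepsilon_{t+1}\le\kappa_2r$, and then $\varepsilon_t-\varepsilon_{t+1}\ge\varepsilon_{t+1}^2/\kappa_3$.
We may take $\kappa_3\ge\varepsilon_0$, and induction gives $\varepsilon_t\le2\kappa_3/(t+2)$.
\end{proof}

\subsection{From global convergence to Gaussian optimality}

The main step, Proposition~\ref{prop:key}, shows that (e) remains true when one of the two stationary points is replaced by an optimal input, which need not be Gaussian.
Three lemmas prepare for it.

\begin{lemma}\label{lem:exist}
If $M\succ0$, then $\Psi_M$ attains its supremum over all inputs.
\end{lemma}

\begin{proof}
Let $\nu_{ik}$ be the conditional law of $x_i$ given $U_{ik}$.
Then $\Psi_M(\omega)=\E\,\psi(\nu)$, where $\psi$ evaluates term $a$ at the law $\bigotimes_i\nu_{i,\pi_i(a)}$ and charges $\ip{M_{ik}}{\Cov\nu_{ik}}$.
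Set $\psi=-\infty$ if some covariance is infinite.
Mutual information grows at most logarithmically in the covariance, so $\psi\le\kappa-\kappa^{-1}\sum\tr\Cov\nu_{ik}$ for some $\kappa>0$.
The continuity recalled in Section~\ref{sec:bg} and Fatou's lemma now show that $\psi$ is weakly upper semicontinuous.

Take a maximizing sequence, and subtract $\E[x_i\mid U_{im}]$ from $x_i$.
The second moments are then bounded, so the laws of $(x_i,\nu_{i1},\ldots,\nu_{im})$ are tight.
Pass to a weak limit.
Independence over $i$ is preserved, and so are the identities
\[
\E\Big[\Big(\varphi(x_i)-\int\varphi\,d\nu_{ik}\Big)\chi(\nu_{ik},\ldots,\nu_{im})\Big]=0
\]
for bounded continuous $\varphi$ and $\chi$.
The limit is therefore an input with $U_{ik}=(\nu_{ik},\ldots,\nu_{im})$ and conditional laws $\nu_{ik}$.
It is optimal by the portmanteau theorem.
\end{proof}

Fix a channel, an input and a point $K\in\cD$.
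For $Q\succeq0$ and $P=\phi_{K_a}(Q)$, let $y=Qx+e$ with independent $e\sim N(0,Q)$.
This observation is equivalent to $Q^{1/2}x+z$.
Define
\[
d_a(P)=2I(x;y\mid U_a)-\log\det(I+QK_a),\qquad v=x-\E[x\mid U_a]-K_ae.
\]
Let $R_a(P)\succeq0$ be the covariance of $\E[v\mid y,U_a]$, and abbreviate $R_a=R_a(P_a)$.
Note that $R_a(0)=0$.

\begin{lemma}\label{lem:gram}
We have $\nabla d_a(P)=\Gamma_a-K_a-R_a(P)$.
Moreover, for $a\le b$,
\begin{equation}\label{eq:gram}
R_b\preceq R_a+\Gamma_b-\Gamma_a\ \text{ on }\ker(K_b-K_a),\qquad R_b\preceq\Gamma_b\ \text{ on }\ker K_b.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:immse} and the chain rule,
\[
\nabla d_a(P)=\Cov\big((I+K_aQ)x\mid y,U_a\big)-K_a-K_aQK_a.
\]
The vector $(I+K_aQ)x-v$ is a function of $(y,U_a)$.
The first term therefore equals $\Cov(v\mid y,U_a)=\Gamma_a+K_aQK_a-R_a(P)$, which proves the formula.

For \eqref{eq:gram}, let $y_a=G_ax+e_a$ and $y_b=G_bx+e_b$, where $e_a=e_b+e'$ with independent $e'\sim N(0,G_a-G_b)$.
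Then $y_b-G_bG_a^\dagger y_a=e_b-G_bG_a^\dagger e_a$ is independent of $(x,U_a,e_a)$.
Let $K_aw=K_bw$ and $\xi=w^T(x-K_ae_a)$.
Then
\[
\E[\xi\mid y_a,U_a]=\E[\xi\mid y_a,y_b,U_a],\qquad
\E[\xi\mid y_b,U_b]=\E[w^T(x-K_be_b)\mid y_b,U_b].
\]
Their second moments are $\E(w^Tx)^2+w^T(R_a-\Gamma_a)w$ and $\E(w^Tx)^2+w^T(R_b-\Gamma_b)w$.
Since $U_b$ is a function of $U_a$, Jensen's inequality gives the first bound.
If $K_bw=0$, then $w^Tv$, formed for the term $b$, has variance $w^T\Gamma_bw$.
This gives the second bound.
\end{proof}

Put $S_{ik}=\Gamma_{ik}-\Gamma_{i,k-1}\succeq0$.

\begin{lemma}\label{lem:rot}
Let $K$ be stationary for $(G,M)$ with multipliers $\Lambda$, and let $\omega$ maximize $\Psi_{M'}$ over all inputs, where $M'\succeq0$.
If $Q_{i1}\succeq\cdots\succeq Q_{im}\succeq0$ and $N_{ik}=\phi_{K_{ik}}(Q_{ik})$, then
\begin{equation}\label{eq:first}
\sum_ac_a\ip{P_a-N_a}{R_a}+\ip\Lambda S\le\ip{M'-M}{K-\Gamma}.
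\end{equation}
\end{lemma}

\begin{proof}
Let $(x^*,U^*)$ be the Gaussian input of $K$, independent of $\omega$.
For $t\in[0,1]$, put
\[
x^t=\sqrt{1-t}\,x+\sqrt t\,x^*,\qquad \bar x=\sqrt t\,x-\sqrt{1-t}\,x^*.
\]
Let $o_{ik}$ be the observation of $\bar x_i$ with gain $Q_{ik}$.
Couple these as in Lemma~\ref{lem:gram}, so that $o_{i,k+1}$ is a linear function of $o_{ik}$ plus independent noise.
Then $x^t$ and $U^t_{ik}=(U_{ik},U^*_{ik},o_{ik},\ldots,o_{im})$ form an input $\omega^t$, whose error covariances are at most $(1-t)\Gamma+tK$.

In term $a$, conditioning on $U_a^t$ is equivalent to conditioning on $U_a$, $U_a^*$ and $o=Q_a^{1/2}\bar x+z'$, with $z'$ standard Gaussian.
(If $\pi_i(a)=0$, both choices reveal $x_i^t$ and say nothing more about the other transmitters.)
For any matrix $A$ and independent Gaussian noise $e$ with covariance $\Sigma\succ0$, the definition of $d_a$ gives
\[
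2\mathsf h(Ax+e\mid U_a)=\log\det(2\pi\mathrm e\,\Omega)+d_a(A^T\Omega^{-1}A),\qquad\Omega=AK_aA^T+\Sigma.
\]
Given $U_a^*$, the vector $x^*$ is Gaussian with covariance $K_a$ and can be counted as noise.
Apply the formula to $o$ and to the pair $(G_a^{1/2}x^t+z,\,o)$.
For the pair, $\Omega$ is block diagonal, because the rotation preserves $K_a\oplus K_a$.
Subtracting the two results, we obtain
\[
2I(x^t;G_a^{1/2}x^t+z\mid U_a^t)=\log\det(I+G_aK_a)+d_a\big((1-t)P_a+tN_a\big)-d_a(tN_a).
\]
Together with the covariance bound, this gives a lower bound on $\Psi_{M'}(\omega^t)$ that equals $\Psi_{M'}(\omega)$ at $t=0$.
Its derivative at $0$ must be nonpositive.
By Lemma~\ref{lem:gram}, that derivative is
\[
\sum_ac_a\ip{P_a-N_a}{R_a}-\sum_ac_a\ip{P_a}{\Gamma_a-K_a}+\ip{M'}{\Gamma-K}.
\]
Now use \eqref{eq:parts} with $X=\Gamma-K$, together with $\ip\Lambda\Delta=0$.
\end{proof}

\begin{prop}\label{prop:key}
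Assume \textup{(c)}.
Let $K$ be stationary for an instance $(G,M)$, and let $\omega$ maximize $\Psi_{M'}$ over all inputs, where $M'\succeq0$.
Then $\ip{M'-M}{K-\Gamma}\ge0$.
\end{prop}

\begin{proof}
\emph{Step 1: separating the layers.}
Replace the space of transmitter $i$ by $\cV_{i1}\oplus\cdots\oplus\cV_{im}$, where each summand is $\mathbb R^n$, and let $J=[I\ \cdots\ I]$.
Replace $G_a$ by $(I_p\otimes J)^TG_a(I_p\otimes J)$, and replace each entry $X$ of $M$, $M'$ and $\Lambda$ by $J^TXJ$.
Place $\Delta_{ik}$ in the block $\cV_{ik}$.
Replace $x_i$ by the vector of its martingale differences $\E[x_i\mid U_{i,k-1}]-\E[x_i\mid U_{ik}]$, $k\in[m]$.

The new point is stationary, since $\phi_K(J^TGJ)=J^T\phi_{JKJ^T}(G)J$.
The new input is optimal, since every input in the larger space has the same value as its image under $J$.
The number $\ip{M'-M}{K-\Gamma}$ is unchanged.
We may thus assume that $\Delta_{ik}$ and $S_{ik}$ are supported on $\cV_{ik}$, and that $K_a$, $\Gamma_a$ and $R_a$ are supported on $\cV_a=\bigoplus_i\cV_{i,\le\pi_i(a)}$.
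Write $\cV_{ik}=\cV^1_{ik}\oplus\cV^0_{ik}$, where $\cV_{ik}^1$ is the range of $\Delta_{ik}$ and the sum is orthogonal.

\emph{Step 2: the best observation matrices.}
Let $\sigma$ be the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{maximize}&-\sum_ac_a\ip{N_a}{R_a}\\[2pt]
\text{subject to}&N_{ik}\succeq0,\qquad N_{ik}\preceq N_{i,k-1}+\Delta_{ik}^\dagger\ \text{ on }\cV_{i,<k}\oplus\cV_{ik}^1,
\end{array}
\end{equation}
whose variable $N_{ik}$ is a symmetric matrix on $\cV_{i,\le k}$.
It is strictly feasible: take $N_{ik}=\delta(m+1-k)I$ with $\delta>0$ small.

For a strictly feasible $N$, put $\Sigma_{ik}=N_{ik}^{-1}-K_{ik}$ on $\cV_{i,\le k}$.
By \eqref{eq:inv}, $\Sigma_{ik}\succ\Sigma_{i,k-1}$ on $\cV_{i,\le k}$, where $\Sigma_{i0}=0$.
For small $\delta>0$, the matrices $Q_{ik}=(\Sigma_{ik}\oplus\delta I)^{-1}$ therefore decrease in $k$, and $\phi_{K_{ik}}(Q_{ik})=N_{ik}\oplus\delta^{-1}I$.
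The added blocks are orthogonal to the supports of the $R_a$.
Lemma~\ref{lem:rot} and the density of strictly feasible points give
\begin{equation}\label{eq:sigma}
\sum_ac_a\ip{P_a}{R_a}+\ip\Lambda S+\sigma\le\ip{M'-M}{K-\Gamma}.
\end{equation}
In particular, $\sigma$ is finite.
By strong duality there are $\tilde\Lambda_{ik}\succeq0$, supported on $\cV_{i,<k}\oplus\cV_{ik}^1$, such that
\begin{equation}\label{eq:dual}
\sum_{a\in\cA_{ik}}c_a[R_a]_{ii}+\tilde\Lambda_{ik}-\tilde\Lambda_{i,k+1}\succeq0\ \text{ on }\cV_{i,\le k},\qquad
\sigma=\ip{\tilde\Lambda}{\Delta^\dagger}.
\end{equation}

\emph{Step 3: a second instance of the same type.}
Fix $\epsilon>0$, and put $R_a^\epsilon=R_a+\epsilon E_a$ on $\cV_a$.
Compress $S_{ik}+\epsilon I$ to $\cV_{ik}^0$, and let $\tilde\Delta_{ik}$ be the inverse of this compression.
Let $\tilde K\in\cD$ have increments $\tilde\Delta$.
For $a<b$, the subspace $\cV_b\cap\ker(K_b-K_a)$ is the sum of $\cV_a$ and the range of $\tilde K_b-\tilde K_a$.
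On this subspace, \eqref{eq:q} and \eqref{eq:gram} give
\[
R_b^\epsilon\prec R_a^\epsilon+(\tilde K_b-\tilde K_a)^\dagger .
\]
Likewise, $R_b^\epsilon\prec\tilde K_b^\dagger$ on the range of $\tilde K_b$, for every $b$.
Put $\tilde\Sigma_a=(R_a^\epsilon)^{-1}-\tilde K_a$ on $\cV_a$.
By \eqref{eq:inv}, these matrices are positive definite, and $\tilde\Sigma_b\succ\tilde\Sigma_a$ on $\cV_b$ for $a<b$.
For $a\in\cA_0$, independence of the transmitters makes $R_a$ block diagonal.
Hence, for small $\delta>0$,
\[
\tilde G_a=(\tilde\Sigma_a\oplus\delta I)^{-1}
\quad\text{is a channel, and}\quad
\tilde P_a:=\phi_{\tilde K_a}(\tilde G_a)=R_a^\epsilon\oplus\delta^{-1}I .
\]

Define $\tilde M$ from $\tilde P$ and $\tilde\Lambda$ by \eqref{eq:kkt}.
By \eqref{eq:q} and \eqref{eq:dual}, $\tilde M_{ik}\succ0$ on $\cV_{i,\le k}$.
For $k=m-1,\ldots,1$ in turn, add to $\tilde\Lambda_{ik}$ a multiple of the projector onto $\cV_{i,>k}$ that is large enough to make $\tilde M_{ik}\succ0$ on the whole space.
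This does not change $\tilde M_{i,k-1}$ on $\cV_{i,\le k-1}$, and it preserves $\tilde\Lambda_{ik}\tilde\Delta_{ik}=0$ and $\ip{\tilde\Lambda}{\Delta^\dagger}=\sigma$.
So $\tilde K$ is stationary for the instance $(\tilde G,\tilde M)$.

\emph{Step 4: coupling the two instances.}
Form the direct sum of $(G,M)$ and $(\tilde G,\tilde M)$, transmitter by transmitter.
The point $K\oplus\tilde K$ is stationary for it, and hence a maximizer by (c).
Let $\Pi_{ik}$ and $\Pi_a$ be the projectors onto $\cV_{ik}$ and $\cV_a$.
Consider the curve through this point with increments
\[
\begin{bmatrix}\Delta_{ik}+s^2\tilde\Delta_{ik}^\dagger&s\Pi_{ik}\\ s\Pi_{ik}&\tilde\Delta_{ik}+s^2\Delta_{ik}^\dagger\end{bmatrix},\qquad s\in\mathbb R.
\]
These matrices are positive semidefinite, as one sees separately on the two copies of $\cV_{ik}^1$ and on the two copies of $\cV^0_{ik}$.
By \eqref{eq:parts} and the second-order expansion of $\log\det$, the objective changes along the curve by
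\[
-s^2\Big(\ip\Lambda{\tilde\Delta^\dagger}+\ip{\tilde\Lambda}{\Delta^\dagger}+\sum_ac_a\tr(P_a\Pi_a\tilde P_a\Pi_a)\Big)+O(s^3).
\]
The expression in parentheses is therefore nonnegative.
We have $\Pi_a\tilde P_a\Pi_a=R_a^\epsilon$, and $\Lambda_{ik}$ annihilates $\cV_{ik}^1$.
So, as $\epsilon\downarrow0$, this expression tends to the left-hand side of \eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:dca}, it remains to connect (a) and (b) with (c), and to prove \eqref{eq:extremal}.

(c)$\Rightarrow$\eqref{eq:extremal}.
For $s>0$, let $W(s)=\max_\omega\Psi_{M+sI}(\omega)$ and $V(s)=\max_\cD F_{M+sI}$.
The first maximum exists by Lemma~\ref{lem:exist}.
Both functions are convex.
Both vanish for large $s$, since $0\le2I(x;G_a^{1/2}x+z\mid U_a)\le\ip{G_a}{\Gamma_a}$.
At points of differentiability, $W'(s)=-\tr\Gamma$ and $V'(r)=-\tr K$ for the respective maximizers.
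Proposition~\ref{prop:key} gives $W'(s)\ge V'(r)$ for $r<s$, and hence $W'\ge V'$ almost everywhere.
Thus $W-V$ is nondecreasing and eventually zero, so $W\le V$.
If $K$ is stationary for $(G,M)$, then (c) gives $\Psi_{M+sI}(\omega)\le V(s)\le F_M(K)$.
Let $s\downarrow0$.

\eqref{eq:extremal}$\Rightarrow$(a).
Let $K$ solve \eqref{eq:prob}, with cap multipliers $\Theta$.
Applying \eqref{eq:extremal} with prices $M+\Theta$ gives $\Psi_M(\omega)\le F_M(K)+\ip\Theta{\Gamma-C}$.
This inequality is preserved by time sharing, and its last term is nonpositive when $\Gamma\preceq C$.

(a)$\Rightarrow$(c).
Let $K$ and $K'$ maximize $F_M$ on $\cD$ for a strict instance, and let $\bar K=\theta K+(1-\theta)K'$ with $\theta\in[0,1]$.
Time-share their Gaussian inputs, and apply (a) with zero prices and caps $\bar K+\epsilon I$.
As $\epsilon\downarrow0$, we obtain $Y\in\cD$ with $Y\preceq\bar K$ and $F_0(Y)\ge\theta F_0(K)+(1-\theta)F_0(K')$.
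Then $F_M(Y)\ge F_M(K)+\ip M{\bar K-Y}$.
Since $M\succ0$, it follows that $Y=\bar K$ and that $\bar K$ is a maximizer.
So the set of maximizers is convex, and Proposition~\ref{prop:cont} applies.
The same proposition gives (b)$\Rightarrow$(c).

(c)$\Rightarrow$(b).
Suppose that a strict instance has two maximizers, with difference $H\ne0$.
Since (a) holds, $F_M$ is constant on the segment between them.
At the midpoint, its second derivative $-\sum_ac_a\tr(P_aH_aP_aH_a)$ is thus zero.
By Assumption~\ref{as}, some term has $c_a\ne0$ and $H_a\ne0$.
Change this one $G_a$ so that $P_a$ becomes $(1-\epsilon c_a)P_a$, and adjust the prices to preserve \eqref{eq:kkt}.
By strictness, the result is an instance for small $\epsilon>0$.
The midpoint is still stationary, but the second derivative along the segment is now positive.
This contradicts (c).
\end{proof}

\section{Application to Gaussian networks}\label{sec:app}

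We now verify (e) for two classes of types.
Let $K$ and $K'$ be as in (e), and mark all quantities belonging to $K'$ by primes.
In this section, put $H=K'-K$ and $R_a=H_aP_a'H_a\succeq0$.
Since $P_a-P_a'=P_aH_aP_a'$, identity \eqref{eq:parts} gives
\begin{equation}\label{eq:two}
\ip{M-M'}H=\sum_ac_a\ip{P_a}{R_a}+\ip\Lambda{\Delta'}+\ip{\Lambda'}\Delta .
\end{equation}
For $w\in\ker\Delta_{ik}$, we have $H_{ik}w-\Delta'_{ik}w=H_{i,k-1}w$.
Applying \eqref{eq:var} to the vector $H_{ik}w$ with $u=w$ shows that
\begin{equation}\label{eq:step}
\ip{\Lambda_{ik}}{\Delta'_{ik}+H_{i,k-1}AH_{i,k-1}-H_{ik}BH_{ik}}\ge0
\quad\text{if }A\succeq0\text{ and }B\preceq\phi_{\Delta'_{ik}}(A).
\end{equation}
The same holds with the two points exchanged.

\subsection{Broadcast channels with common and private messages}\label{sec:bc}

Let $p=1$ and $m\ge2$, and write $\ell_j(X)=\log\det(I+G_jX)$.
Consider
\begin{equation}\label{eq:bc}
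F_0(K)=\sum_{k=1}^{m-1}\big(\mu_k\ell_k(K_k)-\mu_{k+1}\ell_{k+1}(K_k)\big)+\beta\ell_m(K_m)-\alpha\ell_{m-1}(K_m),
\end{equation}
where $0<\mu_1\le\cdots\le\mu_m$, $\alpha\ge0$ and $\beta\le\alpha$.
The summand $\ell_j(K_k)$ is the term $(j,k)$, and the order is $(j,k)\le(j,l)$ for $k\le l$.
A general channel of this type has a separate gain $G_{jk}$ for each term.

\subsubsection{DCA and the extremal inequality}

\begin{prop}\label{prop:bc}
The type of \eqref{eq:bc} satisfies \textup{(e)}.
\end{prop}

\begin{proof}
For $k<m$, put $A_k=P_{kk}+\Lambda_k/\mu_k$; these matrices describe the enhanced receivers of \cite{WSS06}.
Stationarity gives
\begin{equation}\label{eq:bckkt}
\mu_kA_k\succeq\mu_{k+1}P_{k+1,k}+\Lambda_{k+1}\quad(k<m),\qquad
\beta P_{mm}+\Lambda_m\succeq\alpha P_{m-1,m}.
\end{equation}
In particular, $A_k\succeq P_{k+1,k}+\Lambda_{k+1}/\mu_{k+1}$.
Since $\Lambda_k\Delta_k=0$, it follows that $A_k\preceq\phi_{\Delta_k}(A_{k-1})$ for $k<m$, where $A_0=G_{11}+\Lambda_1/\mu_1$.
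Define
\[
N_k=A_k\quad(0\le k\le m-2),\qquad N_{m-1}=P_{m,m-1},\qquad N_m=P_{mm}.
\]
Then $0\preceq N_k\preceq\phi_{\Delta_k}(N_{k-1})$ for all $k\in[m]$.
Stationarity of $K'$ and the exchanged form of \eqref{eq:step} give
\[
\sum_ac_a\ip{N_a}{R_a}\ge\sum_k\ip{H_kN_kH_k}{\Lambda'_{k+1}-\Lambda'_k}\ge-\ip{\Lambda'}\Delta .
\]
Next, $P_a=N_a$ for the two terms of receiver $m$.
For the other terms, \eqref{eq:bckkt} gives
\[
c_a(P_a-N_a)\succeq
\begin{cases}
-\Lambda_k,&a=(k,k),\ k\le m-2,\\
\Lambda_{k+1},&a=(k+1,k),\ k\le m-2,\\
\Lambda_m-\Lambda_{m-1},&a=(m-1,m-1),\\
-\Lambda_m,&a=(m-1,m).
\end{cases}
\]
With $R_{10}=0$, inequality \eqref{eq:step} now yields
\[
\sum_ac_a\ip{P_a-N_a}{R_a}\ge\sum_{k<m}\ip{\Lambda_k}{R_{k,k-1}-R_{kk}}+\ip{\Lambda_m}{R_{m-1,m-1}-R_{m-1,m}}\ge-\ip\Lambda{\Delta'}.
\]
Adding the two bounds shows that \eqref{eq:two} is nonnegative.
\end{proof}

If $\beta>0$, then Assumption~\ref{as} holds and Theorem~\ref{thm:main} applies.
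Otherwise the top layer has no positive weight, and we \emph{merge} it: we set $K_m=K_{m-1}$ and add the weights of coinciding terms.
The merged type inherits (e).
Indeed, each of its stationary points is stationary for the original type, with equal gains for coinciding terms, $M_m=0$ and $\Lambda_m=-\sum_{\pi(a)=m}c_aP_a\succeq0$.
After at most two merges, either Assumption~\ref{as} holds or no layer remains.

For $m=2$ and $(\mu_1,\mu_2)=(1,\lambda)$, \eqref{eq:bc} is the common-message problem of \cite[Section~4.2]{YJ23}.
Merging with $\alpha=\beta=0$ gives the private-message problem of \cite[Section~4.1]{YJ23}.
For $C\succ0$, DCA therefore solves the latter when $\lambda\ge1$, and the former when also $0<\beta\le\alpha$, with error $O(1/t)$.

The condition $\beta\le\alpha$ is absent from \cite[Proposition~3]{YJ23}, and it cannot simply be dropped.
Take $n=1$, $G_1=1$, $G_2=1/4$, $\alpha=1$, $\beta=2$, $\lambda=3$ and $C>8$.
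Then $\nabla F_0(0,0)=(1/4,-1/2)$, so DCA stays at the origin.
However, $F_0(0,C)=2\log(1+C/4)-\log(1+C)>0$.

\begin{prop}\label{prop:multi}
Let $G_1,\ldots,G_m\in\Sy^n_+$ and $C\succ0$, and let $F^\star$ be the maximum of \eqref{eq:bc} over $0\preceq K_1\preceq\cdots\preceq K_m\preceq C$.
For any $T\ge1$, every input $x=(x(1),\ldots,x(T))\in\mathbb R^{nT}$ with $\sum_t\E\,x(t)x(t)^T\preceq TC$ satisfies $\Psi_0\le TF^\star$ for the gains $I_T\otimes G_j$.
\end{prop}

\begin{proof}
Suppose that the top layer has no positive weight.
Replacing $U_m$ by $U_{m-1}$ does not decrease $\Psi_0$, because $I(x;y\mid U_{m-1})\le I(x;y\mid U_m)$ for every channel output $y$.
Merging also does not increase $F^\star$.
So we may merge until Assumption~\ref{as} holds; if no layer remains, then $\Psi_0\le0\le F^\star$.

Let $K$ be optimal, with cap multipliers $\Theta$.
Then $I_T\otimes K$ is stationary with prices $I_T\otimes\Theta$, and \eqref{eq:extremal} gives
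\[
\Psi_0\le TF^\star+\sum_k\ip{I_T\otimes\Theta_k}{\Gamma_k-I_T\otimes C}\le TF^\star.\qedhere
\]
\end{proof}

\subsubsection{The capacity region}

Consider the channel $y_j=G_j^{1/2}x+z_j$, $j\in[m]$, with the average covariance constraint of Proposition~\ref{prop:multi}.
Receiver $j$ must decode a common message $W_0$ of rate $\mathsf R_0$ and a private message $W_j$ of rate $\mathsf R_j$.
For a permutation $\sigma$ of $[m]$ and $0=K_0\preceq K_1\preceq\cdots\preceq K_m\preceq C$, put
\[
2r_{\sigma(k)}=\ell_{\sigma(k)}(K_k)-\ell_{\sigma(k)}(K_{k-1}),\quad
2r_0'=\ell_{m-1}(C)-\ell_{m-1}(K_m),\quad
2r_0''=\ell_m(C)-\ell_m(K_m).
\]
Let $\mathcal R$ be the convex hull of all such vectors $r=(r_0',r_0'',r_1,\ldots,r_m)$.

\begin{theorem}\label{thm:cap}
Let $m\ge2$ and $C\succ0$, and suppose that $G_j\succeq G_{m-1}$ and $G_j\succeq G_m$ for all $j\le m-2$.
The capacity region consists of the nonnegative rate vectors for which some $r\in\mathcal R$ satisfies
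\[
\mathsf R_0\le\min\{r_0',r_0''\},\qquad \mathsf R_j\le r_j\quad(j\in[m]).
\]
\end{theorem}

\begin{proof}
For $0\preceq A\preceq B$, the difference $\ell_j(B)-\ell_j(A)$ is nondecreasing in $G_j$, because $\phi_K$ is monotone.

Achievability is the standard scheme \cite{JG04,WSS06}.
The private messages use dirty-paper coding with covariances $K_k-K_{k-1}$.
A common codeword with covariance $C-K_m$ is superimposed, and it extends over all time-sharing slots.
Every receiver decodes it first, which by the monotonicity just noted is possible at rates below $\min\{r_0',r_0''\}$.

The stated region is compact, convex and closed under lowering rates.
For the converse, it therefore suffices to compare support functions at positive weights $\lambda_0,\ldots,\lambda_m$.
By the minimax theorem, there is $\theta\in[0,1]$ such that the support function of the stated region equals
\begin{equation}\label{eq:supp}
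\max_{r\in\mathcal R}\Big(\lambda_0\theta r_0'+\lambda_0(1-\theta)r_0''+\sum_{j=1}^m\lambda_jr_j\Big).
\end{equation}
We may assume that the receivers were labeled so that $\lambda_1\le\cdots\le\lambda_{m-2}$ and $\lambda_{m-1}\le\lambda_m$.
Put $\mu_k=\max_{1\le j\le k}\lambda_j$ and
\[
(\alpha,\alpha')=\begin{cases}(\theta\lambda_0,\,(1-\theta)\lambda_0),&\lambda_0\ge\mu_m,\\ (0,\,\mu_m),&\lambda_0<\mu_m.\end{cases}
\]
Then $\beta:=\mu_m-\alpha'\le\alpha$.

For a sequence of reliable codes of length $T$, let $U_k=(W_0,W_{k+1},\ldots,W_m)$ for $k\in[m]$.
Fano's inequality and the maximum-entropy property of Gaussians give
\begin{align*}
T\mathsf R_k&\le I(x;y_k\mid U_k)-I(x;y_k\mid U_{k-1})+o(T),&&k\in[m],\\
T\mathsf R_0&\le\tfrac T2\ell_j(C)-I(x;y_j\mid U_m)+o(T),&&j=m-1,m.
\end{align*}
Add these inequalities with the weights $\mu_k$, $\alpha$ and $\alpha'$, and apply Proposition~\ref{prop:multi}.
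For some $K$ and $\sigma=\mathrm{id}$, this gives
\begin{equation}\label{eq:conv}
\sum_{j=0}^m\lambda_j\mathsf R_j\le\alpha r_0'+\alpha'r_0''+\sum_{k=1}^m\mu_kr_k .
\end{equation}

Let $j(k)$ be the largest $j\in[k]$ with $\lambda_j=\mu_k$, and reassign layer $k$ to receiver $j(k)$.
If $\lambda_0<\mu_m$, also assign the common layer to receiver $j(m)$.
Since $j(k)$ is nondecreasing, each receiver obtains consecutive layers, so the result is a point of $\mathcal R$.
If $j(k)\ne k$, then $j(k)\le m-2<k$, and hence $G_{j(k)}\succeq G_k$.
Thus no reassigned layer loses rate, and the right-hand side of \eqref{eq:conv} is at most \eqref{eq:supp}.
\end{proof}

The case $m=2$ is the capacity theorem of \cite{GN14}.
The case $G_{m-1}=G_m=0$ is that of \cite{WSS06}, for $m-2$ arbitrary receivers.

\subsection{Generalized Brascamp--Lieb problems}

The third problem in \cite{YJ23} comes from the inequality of \cite{AJN22}.
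It maximizes
\begin{equation}\label{eq:bl}
\sum_{i=1}^p\beta_i\log\det X_i-\sum_{j=1}^q\alpha_j\log\det\big(A_j\diag(X_1,\ldots,X_p)A_j^T+\rho I\big)
\end{equation}
over $0\prec X_i\preceq C_i$.
We include it to illustrate the criterion with several transmitters.

\begin{prop}
If $\beta_i>0$, $\alpha_j\ge0$, $\rho>0$ and $C_i\succ0$, then DCA for \eqref{eq:bl} has error $O(1/t)$ from every feasible starting point.
\end{prop}

\begin{proof}
Take $m=1$ and terms $a_i\le a_0\le b_j$, $i\in[p]$, $j\in[q]$, with weights $\beta_i$, $0$ and $-\alpha_j$.
Let $\pi(a_i)$ be the $i$th unit vector, let $\pi(a_0)=\pi(b_j)=(1,\ldots,1)$, and let $\cA_0=\{a_0\}$.
Assumption~\ref{as} holds.
Since $G_{a_0}$ is block diagonal, \eqref{eq:var} gives $R_{b_j}\preceq R_{a_0}\preceq\sum_{i=1}^pR_{a_i}$.
Stationarity and \eqref{eq:step} then give
\[
\sum_ac_a\ip{P_a}{R_a}\ge-\sum_{i=1}^p\ip{\Lambda_{i1}}{[R_{a_i}]_{ii}}\ge-\ip\Lambda{\Delta'}.
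\]
By \eqref{eq:two}, statement (e) holds.

On the superlevel set of the starting point we have $X_i\succ\delta I$ for some $\delta>0$.
This set contains all iterates and all maximizers.
Substitute $X_i=\delta I+K_{i1}$, padding with zeros if the dimensions differ.
Up to a constant, \eqref{eq:bl} becomes an instance of the above type, with $G_{a_i}=G_{a_0}=\delta^{-1}I$ and $G_{b_j}=A_j^T(\rho I+\delta A_jA_j^T)^{-1}A_j$.
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusions}\label{sec:end}

For every type satisfying Assumption~\ref{as}, Gaussian optimality, uniqueness of the maximizer for strict data, and global convergence of DCA are equivalent.
A calculation with two stationary points therefore proves both an entropy inequality and the correctness of an algorithm for its constant.
One such calculation gave the capacity region in Theorem~\ref{thm:cap}.

Two questions remain.
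The equivalence uses all instances of a type, so it does not identify the individual channels for which Gaussians are optimal when the type as a whole fails the test.
The rate proved for DCA is sublinear, and we do not know which types admit a linear rate.

\end{document}
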